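# The sharp necessary moment for almost complete convergence of a stochastic procedure with a free step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Robbins–Monro procedure for a regular linear equation in a Hilbert space, with i.i.d. errors. We ask how heavy the errors can be if some deterministic step, tending to zero and with divergent sum, gives almost complete convergence. Finite variance is not necessary. The strongest necessary moment is $x\ln^3x/\ln\ln x$ in finite dimension and $x\ln^{5/2}x/\sqrt{\ln\ln x}$ in infinite dimension. We also find the strongest necessary moment for each rate $k^{-\beta}$, $0<\beta<\frac12$. These moments are not sufficient: under a regularity condition on the tail, no step improves on $a/k$.

## Introduction

A stochastic algorithm leaves its user free to choose the step. We study how far this freedom can compensate for large measurement errors.

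Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space and $\mathbb H\ne\{0\}$ a real separable Hilbert space. A bounded operator $A$ on $\mathbb H$ is called *regular* if its spectrum lies in the open right half-plane. The solution $X_{ex}$ of $Ax=u_{ex}$ is approximated by the Robbins–Monro procedure [14]
$$X_{k+1}=X_k-a_k\,[AX_k-u_{ex}-\xi_k].\tag{1}$$
Here $X_1$ is deterministic and the $\xi_k$ are independent copies of an $\mathbb H$-valued variable $\xi$. A *step* is any deterministic sequence, monotone or not, such that
$$a_k>0,\qquad a_k\to0,\qquad \sum_k a_k=\infty .$$
For $0\le\beta<\frac12$ we consider the property
$$\forall\varepsilon>0,\qquad \sum_k\mathbb P\big(k^\beta\|X_{k+1}-X_{ex}\|>\varepsilon\big)<\infty.\tag{$C_\beta$}$$
Thus $(C_0)$ is almost complete (a.co) convergence.

For bounded errors, Maouche [10] derives exponential bounds for the steps $a/k^\theta$, $\frac12<\theta\le1$, and singles out $a/k$ for a.co convergence. In fact the bound given there for $\theta<1$ is also summable, so bounded errors do not favour $a/k$. For unbounded errors there is a classical benchmark. When $\mathbb H=\mathbb R$, $A=1$ and $a_k=1/k$, the procedure computes a sample mean. Then $(C_0)$ holds exactly for centred errors with finite variance (Hsu and Robbins [4], Erdős [3]), and $(C_\beta)$ holds exactly for centred errors with a moment of order $2/(1-\beta)$ (Baum and Katz [2]).

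Our question is: **which moment remains necessary when the step may be fitted to the law of the errors?** Put
$$q=\frac1{1-\beta},\qquad J(x)=\frac{\ln x}{\ln\ln x},\qquad 
\kappa=\begin{cases}1&\text{if }\beta=0,\ \dim\mathbb H<\infty,\\ \frac12&\text{if }\beta=0,\ \dim\mathbb H=\infty,\\ 0&\text{if }\beta>0,\end{cases}$$
and
$$\Phi_\beta(x)=x^{(1+2\beta)q}\,(\ln x)^{1+q}\,J(x)^\kappa\quad(x\ge16),\qquad \Phi_\beta(x)=0\quad(x<16).$$
We prove that, for regular $A$ and any step, $(C_\beta)$ implies $\mathbb E\Phi_\beta(\|\xi\|)<\infty$. We also prove that $\Phi_\beta$ cannot be replaced by any $\psi\ge0$ with $\limsup_{x\to\infty}\psi/\Phi_\beta=\infty$.

The closest earlier results prescribe the weights or the step. Complete convergence of weighted sums is studied by Li, Rao, Jiang and Wang [8] and by Lanzinger and Stadtmüller [6]. Asmussen and Kurtz [1] allow infinite variance by summing along a subsequence, whereas $(C_\beta)$ involves every $k$. For the weaker notion of almost sure convergence, the relation between steps and moments is treated by G. Li [9] and by Nguyen et al. [11]. To our knowledge, the optimization of $(C_\beta)$ over all steps is new even for real weighted means. Our counting function is a two-index version of that of Jamison, Orey and Pruitt [5]. Lacunary laws have been used for other counterexamples in this subject, for instance by Pruss [13].

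## 1. Preliminary results

Throughout, $A$ is regular. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on the running indices or on the variable $x$.

Put $t_k=a_1+\dots+a_k$, $t_0=0$ and $P_{k,i}=\prod_{j=i+1}^k(I-a_jA)$. Iterating (1) gives
$$X_{k+1}-X_{ex}=P_{k,0}(X_1-X_{ex})+\sum_{i=1}^ka_iP_{k,i}\xi_i.\tag{2}$$
The first lemma is a form of the estimate of Walk quoted in [10].

**Lemma 1.1.** *There is $\lambda>0$, depending only on $A$, such that for every step*
$$\|P_{k,i}\|\le Ce^{-\lambda(t_k-t_i)}\quad(0\le i\le k),\qquad \sum_{i=1}^kw_{k,i}\le C,\quad\text{where } w_{k,i}=a_ie^{-\lambda(t_k-t_i)}.$$

*Proof.* By the spectral radius formula, $\|e^{-tA}\|$ decays exponentially. Hence $|v|^2=\int_0^\infty\|e^{-tA}v\|^2dt$ defines an equivalent Hilbert norm. For some $\lambda>0$ and all small $a>0$,
$$|v-aAv|^2=|v|^2-a\|v\|^2+a^2|Av|^2\le e^{-2\lambda a}|v|^2 .$$
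The finitely many larger $a_j$ are absorbed in $C$. The second bound follows from $a_ie^{\lambda t_i}\le C\int_{t_{i-1}}^{t_i}e^{\lambda t}dt$. ∎

Let $Y_i$ be finitely many independent centred variables in a Hilbert space. We use two inequalities of Pinelis [12, Theorems 3.5 and 3.4]:
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge\varepsilon\Big)\le2\exp\Big(-\frac{\varepsilon^2}{2\sum d_i^2}\Big)\quad\text{if }\|Y_i\|\le d_i,\tag{3}$$
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge\varepsilon\Big)\le2\Big(\frac{eV}{b\varepsilon}\Big)^{\varepsilon/b}\quad\text{if }\|Y_i\|\le b,\ \sum\mathbb E\|Y_i\|^2\le V.\tag{4}$$
If the $Y_i$ are independent and symmetric, Lévy's inequalities [7, Proposition 2.3] give, for every set $G$ of indices,
$$\max\Big\{\mathbb P\big(\max_i\|Y_i\|\ge t\big),\ \mathbb P\Big(\Big\|\sum_{i\in G}Y_i\Big\|\ge t\Big)\Big\}\le2\,\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge t\Big).\tag{5}$$
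For fixed vectors $v_i$ and independent uniform signs $\sigma_i$, one has $\mathbb E\|\sum\sigma_iv_i\|^4\le3(\sum\|v_i\|^2)^2$. The Paley–Zygmund inequality therefore gives
$$\mathbb P\Big(\Big\|\sum\sigma_iv_i\Big\|^2\ge\tfrac12\sum\|v_i\|^2\Big)\ge\tfrac1{12}.\tag{6}$$

**Lemma 1.2.** *Let $\xi$ be symmetric and not almost surely zero. Let $S=\sum_{i=1}^mb_iQ_i\xi_i$, where $b_i>0$ and the operators $Q_i$ satisfy $\|Q_i-I\|\le\frac14$.*

*1) There are $c_0>0$ and $\rho\in(0,1)$, depending only on the law of $\xi$, such that for every integer $\ell\ge1$,*
$$\mathbb P\Big(\|S\|\ge c_0\min\big(1,\sqrt{\ell/m}\big)\sum b_i\Big)\ge\rho^\ell .$$

*2) Let $x>0$, $b_i\ge b>0$, $1\le\ell\le m$ and $0<\theta\le\min\{1,\ m\,\mathbb P(\|\xi\|>x)/\ell\}$. Then*
$$\mathbb P\big(\|S\|\ge c_1bx\sqrt\ell\big)\ge(\theta/96)^\ell,$$
*where $c_1>0$ depends only on $\mathbb H$. If $\dim\mathbb H<\infty$, then $\sqrt\ell$ can be replaced by $\ell$.*

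*Proof.* We may suppose $\ell\le m$ in both parts. Split the indices into $\ell$ groups with sizes between $m/(2\ell)$ and $2m/\ell$.

1) Take $v\ne0$ in the support of $\xi$, and put $\alpha=\mathbb P(\|\xi-v\|\le\|v\|/4)>0$. The variables $\zeta_i=\langle Q_i\xi_i,v\rangle/\|v\|$ are independent and symmetric, and $\mathbb P(|\zeta_i|\ge\|v\|/4)\ge\alpha$.

For a group $G$ put $b_G=\sum_Gb_i$. The variable $\sum_Gb_i\mathbf 1\{|\zeta_i|\ge\|v\|/4\}$ lies in $[0,b_G]$ and has mean at least $\alpha b_G$. So it is at least $\alpha b_G/2$ with probability at least $\alpha/2$. On that event, the Cauchy–Schwarz inequality gives
$$\Big(\sum_Gb_i^2\zeta_i^2\Big)^{1/2}\ge\frac{\alpha\|v\|b_G}{8\sqrt{|G|}}.$$
Applying (6) conditionally on the $|\zeta_i|$, and using symmetry, we get
$$\mathbb P\Big(\sum_Gb_i\zeta_i\ge\frac{\alpha\|v\|}{16}\,b_G\sqrt{\ell/m}\Big)\ge\frac\alpha{48}.$$
It remains to intersect these $\ell$ independent events.

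2) Replace $\xi_i$ by $\sigma_i\xi_i$, with independent signs, which does not change the law of $S$. With probability at least $(1-e^{-\theta/2})^\ell\ge(\theta/4)^\ell$, every group contains an index with $\|\xi_i\|>x$. Condition on such $(\xi_i)$ and select the first such index in each group. The selected vectors $v_i=b_iQ_i\xi_i$ have norm at least $3bx/4$.

By (6), their signed sum has norm at least $bx\sqrt\ell/2$ with probability at least $1/12$. In dimension $d$, some vector $f$ of an orthonormal basis satisfies $\sum|\langle v_i,f\rangle|\ge3bx\ell/(4d)$. The signed sum has at least this norm with probability at least $2^{-\ell}$. By (5), adding the unselected terms costs at most a factor $\frac12$ in probability. ∎

## 2. Moment conditions and convergence results

**Theorem 2.1.** *Let $A$ be regular and $0\le\beta<\frac12$. If $(C_\beta)$ holds for some step, then $\mathbb E\Phi_\beta(\|\xi\|)<\infty$.*

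*Proof.* We may suppose that $\xi$ is unbounded.

**1) Symmetrization and blocks.** Let $\tilde\xi_i=\xi_i-\xi_i'$, where $(\xi'_i)$ is an independent copy of $(\xi_i)$, and put $\Delta_k=\sum_{i\le k}a_iP_{k,i}\tilde\xi_i$. By (2), $\sum_k\mathbb P(k^\beta\|\Delta_k\|\ge\varepsilon)<\infty$ for every $\varepsilon>0$. The tails $F(x)=\mathbb P(\|\xi\|>x)$ and $\tilde F(x)=\mathbb P(\|\tilde\xi\|>x)$ satisfy $\tilde F(x)\ge F(2x)(1-F(x))$. Since $\xi$ is unbounded, it follows that
$$\tilde F(x)\ge cF(2x)>0\qquad(x>0).\tag{7}$$
The function $\Phi_\beta$ is nondecreasing, and $\Phi_\beta(2x)\le C\Phi_\beta(x)$ for $x\ge16$. So it suffices to prove $\mathbb E\Phi_\beta(\|\tilde\xi\|)<\infty$.

Call $\sum_{i\in G}a_i$ the *mass* of a set $G$. Fix $\tau>0$ with $e^{4\tau\|A\|}\le\frac54$. Starting from an index beyond which $a_i\le\tau$, cut the integers into consecutive blocks $B_1,B_2,\dots$ with masses in $[\tau,2\tau]$. For $i\in B_n$ and $s\ge1$,
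$$\|P_{k,i}-I\|\le\tfrac14\quad(k\in B_{n+1}),\qquad \|P_{k,i}v\|\ge(\tfrac45)^{s+1}\|v\|\ge2^{-s}\|v\|\quad(k\in B_{n+s}).\tag{8}$$
The second bound uses $1-a_j\|A\|\ge e^{-2a_j\|A\|}$.

Let $N(x)\in[0,\infty]$ be the number of pairs $(i,k)\in B_n\times B_{n+s}$, over all $n,s\ge1$, such that
$$2^{-s}k^\beta a_ix\ge1.$$
For independent events, $\mathbb P(\bigcup E_i)\ge1-\exp(-\sum\mathbb P(E_i))$. Hence (5) and (8) give
$$\mathbb EN(\|\tilde\xi\|)\le\sum_k\sum_{i\le k}\mathbb P\big(k^\beta a_i\|P_{k,i}\tilde\xi\|\ge1\big)<\infty.\tag{9}$$
We shall prove that
$$N(x)\ge c\,\Phi_\beta(x)\tag{10}$$
for all large $x$, provided, when $\beta=0$, that $\tilde F(x)\ge x^{-1}(\ln x)^{-5}$.

This is enough. Put $\pi_j=\mathbb P(2^j<\|\tilde\xi\|\le2^{j+1})$. The terms $\Phi_\beta(2^j)\pi_j$ to which (10) applies are summable by (9). The other terms are $O(j^{-2})$.

Take $c_0,\rho$ from Lemma 1.2 for $\tilde\xi$, and put
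$$\varepsilon_0=\min(1,c_0\tau/4),\qquad \Sigma=\sum_k\mathbb P(k^\beta\|\Delta_k\|\ge\varepsilon_0)<\infty.$$

**2) The last heavy block.** Put $y=x^q$ and $\chi=\frac34+\frac\beta2<1$. An index $i$ is *heavy* if $a_i>y^{-\chi}$, and *light* otherwise. For large $x$ there is a last block $B_n$ whose heavy indices have mass at least $\tau/4$. For $r>n$, the light indices of $B_r$ have mass at least $3\tau/4$, so $|B_r|\ge\frac34\tau y^\chi$.

Since $2\chi>1+2\beta$, we may suppose $N(x)<\tau^2y^{2\chi}/8$, as otherwise (10) holds. Let $\nu_r=\max B_r$. For $r>n$, the light indices of $B_r$ with $a_i\ge2/(x\nu_r^\beta)$ have mass less than $\tau/4$. Indeed, otherwise there are at least $\tau y^\chi/4$ of them, and each is counted in $N(x)$ with every $k\in B_{r+1}$. This would give $N(x)\ge3\tau^2y^{2\chi}/16$. Consequently,
$$G_r=\{i\in B_r:\ a_i<2/(x\nu_r^\beta)\}\quad\text{has mass at least }\tau/2\qquad(r>n).\tag{11}$$
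Thus $|B_r|=\nu_r-\nu_{r-1}\ge\tau x\nu_r^\beta/4$. By concavity, $\nu_r^{1-\beta}-\nu_{r-1}^{1-\beta}\ge\tau x/8$. It follows that $\nu_{n+s}\ge c(sx)^q$, and, since $q\beta=q-1$, that
$$|B_{n+s}|\ge2c_2\,y\,s^{q-1}\qquad(s\ge1)\tag{12}$$
for some $c_2>0$. In particular, $B'_{n+s}=\{k\in B_{n+s}:k\ge c_2y\}$ contains at least half of $B_{n+s}$.

**3) Longer blocks when $\beta=0$.** Suppose $\beta=0$ and let $r>n$. Remove from $G_r$ the indices with $a_i<b:=\tau/(4|B_r|)$. By (11), the remaining set $G$ has mass at least $\tau/4$, and $|G|\ge\tau x/8$.

For large $x$, our assumption on $\tilde F(x)$ allows us to apply Lemma 1.2(2) to $G$, with $\ell=\lfloor J(x)/14\rfloor$ and $\theta=96(\ln x)^{-7}$. Together with (5) and (8), it gives
$$\mathbb P(\|\Delta_k\|\ge c_1bx\ell^\kappa)\ge\tfrac12(\ln x)^{-7\ell}\ge\tfrac12x^{-1/2}\qquad(k\in B_{r+1}).$$
If $c_1bx\ell^\kappa\ge1$, then (12) yields $\Sigma\ge c_2x^{1/2}$, which is false for large $x$. Hence $|B_r|\ge cxJ(x)^\kappa$. Combining this with (12), we have for every $\beta$
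$$|B_{n+s}|\ge c\,y\,s^{q-1}J(x)^\kappa\qquad(s\ge1).\tag{13}$$

**4) The number of heavy indices.** Let $m$ be the number of heavy indices in $B_n$. Apply Lemma 1.2(1) to them, with $\ell=\lfloor\ln y/(2\ln(1/\rho))\rfloor$. By (5) and (8),
$$\mathbb P\Big(\|\Delta_k\|\ge\varepsilon_0\min\big(1,\sqrt{\ell/m}\big)\Big)\ge\tfrac12y^{-1/2}\qquad(k\in B_{n+1}).$$
If $m\le\ell(c_2y)^{2\beta}$, summation over $B'_{n+1}$ gives $\Sigma\ge c_2y^{1/2}/2$, which is again false for large $x$. Therefore
$$m\ge c\,y^{2\beta}\ln x.\tag{14}$$

**5) Counting.** Let $i\in B_n$ be heavy, $1\le s\le(1-\chi)\ln y$ and $k\in B'_{n+s}$. For large $x$,
$$2^{-s}k^\beta a_ix\ge c_2^\beta\,2^{-s}y^{1-\chi}\ge1.$$
All these pairs are counted in $N(x)$. By (13) and (14),
$$N(x)\ge\frac m2\sum_{1\le s\le(1-\chi)\ln y}|B_{n+s}|\ge c\,y^{1+2\beta}(\ln x)^{1+q}J(x)^\kappa .$$
This is (10). ∎

The next theorem shows that no factor is lost in this count. In the example, the step drops abruptly long before errors of a new size are likely to occur.

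**Theorem 2.2.** *Let $0\le\beta<\frac12$, and let $\psi:[0,\infty)\to[0,\infty)$ satisfy $\limsup_{x\to\infty}\psi(x)/\Phi_\beta(x)=\infty$. There exist a symmetric discrete variable $\xi$ in $\mathbb H$ and a nonincreasing step with $\sum a_k^2<\infty$ such that*

*1) $\mathbb E\psi(\|\xi\|)=\infty$;*

*2) $(C_\beta)$ holds for every regular $A$, every $u_{ex}$ and every $X_1$.*

*Proof.* **1) Construction.** Put $\eta=1-2\beta$, $x_0=T_0=1$ and $n_0=0$. We choose numbers $x_r$, $r\ge1$, inductively, and define
$$J_r=J(x_r),\qquad T_r=r\ln x_r,\qquad M_r=(rx_rJ_r^\kappa)^q,\qquad n_r=M_rT_r^q,$$
$$k_r=\big\lceil T_rT_{r-1}x_{r-1}^2M_r^{2\beta}\big\rceil,\qquad p_r=\frac{2^{-r}}{k_rn_r}.$$
When the earlier choices are fixed and $x_r\to\infty$, the product $k_rn_r$ is of the order of $\Phi_\beta(x_r)$. As $2\beta<1$ and $q<2$, we can choose $x_r\ge\max(16,2x_{r-1})$ so that
$$\psi(x_r)p_r\ge1,\qquad n_{r-1}<k_r\le M_r/2,\qquad n_r\le x_r^2,\qquad T_rx_{r-1}^2\le M_r^{\eta/2}.\tag{15}$$

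Put $D_r=2^rk_{r+1}$ if $\kappa=\frac12$, and $D_r=1$ otherwise. Let $(f_j)$ be an orthonormal basis and let $U_r$ be uniform on $\{\pm f_1,\dots,\pm f_{D_r}\}$. With probability $p_r$, let $\xi$ be distributed as $x_rU_r$. With the remaining probability, let $\xi=0$. Assertion 1) follows from (15).

Put $a_k=1/k$ for $k\le k_1$. In *epoch $r$*, that is, for $k_r<k\le k_{r+1}$, put
$$a_k=\frac1{M_r}\,g_r\Big(\frac k{M_r}\Big),\qquad g_r(s)=\min\big(1,\ s^{-\beta},\ T_r/s\big).$$
Within the epoch, $a_k$ equals $1/M_r$ up to $M_r$, then $M_r^{\beta-1}k^{-\beta}$ up to $n_r$, and then $T_r/k$. Since $a_{k_r}=T_{r-1}/k_r\ge1/M_r$, the whole sequence is nonincreasing. The sum of $a_k^2$ over epoch $r$ is at most $2T_r/M_r\le2x_r^{-1/2}$, so $\sum a_k^2<\infty$. Moreover,
$$t_k-t_{k_r}\ge(k-k_r)a_k\ge ka_k/2\qquad(M_r\le k\le k_{r+1}).\tag{16}$$
Taking $k=k_{r+1}$ shows that $\sum a_k=\infty$.

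**2) The weights.** Fix $A$ and $\varepsilon>0$, and take $\lambda$ from Lemma 1.1. From now on, $k$ lies in epoch $r$, and $r$ is large in terms of $A$ and $\varepsilon$. Put
$$I_k=\{k_r+1,\dots,k\}\ \text{ if }k<n_r,\qquad I_k=\{1,\dots,k\}\ \text{ if }k\ge n_r .$$
We first show that
$$w_{k,i}\le Ca_k\qquad(i\in I_k).\tag{17}$$

Let $h(s)=g_r(s)\exp(\lambda\int_0^sg_r)$. On the three successive pieces of $g_r$, the derivative of $\ln h$ equals $\lambda$, $\lambda s^{-\beta}-\beta/s$ and $(\lambda T_r-1)/s$. It is nonnegative outside $[1,s_0]$, where $s_0=\max(1,\lambda^{-q})$, and it is always at least $-1/s$. Hence $h(s)\le s_0h(s')$ for $s\le s'$. For $k_r<i\le k$ we have $t_k-t_i\ge\int_{i/M_r}^{k/M_r}g_r-1$, and so $w_{k,i}\le e^\lambda s_0a_k$.

If $i\le k_r$ and $k\ge n_r$, put $j=\lceil n_r\rceil$. By (16) and (15),
$$w_{j,i}\le e^{-\lambda T_r/2}\le x_r^{-2}\le a_j.$$
Thus $w_{k,i}\le w_{k,j}\le Ca_k$, and (17) is proved.

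Next we show that, for all $i\le k$,
$$x_{r-1}^2k^{2\beta}w_{k,i}\le\begin{cases}C/T_r&\text{if }k<n_r,\\ Ck^{-\eta/2}&\text{if }k\ge n_r.\end{cases}\tag{18}$$
For $i\in I_k$, this follows from (17), (15) and the bound $k^{2\beta}a_k\le T_r\max(k,M_r)^{-\eta}$.

In the remaining case, $i\le k_r<k<n_r$. Applying (17) at the end of epoch $r-1$ gives
$$w_{k,i}\le C\,\frac{T_{r-1}}{k_r}\,e^{-\lambda(t_k-t_{k_r})}.$$
With $s=k/M_r$, the quantity $s^{2\beta}e^{-\lambda(t_k-t_{k_r})}$ is bounded. This is clear for $s\le1$, and for $s\ge1$ relation (16) gives $t_k-t_{k_r}\ge s^{1-\beta}/2$. The definition of $k_r$ now yields (18).

Since $a_1=1$, (18) also shows that $k^\beta\|P_{k,0}\|\le Ck^\beta w_{k,1}\to0$. So the first term of (2) can be ignored.

**3) Large errors that arrive early.** Let $E_k$ be the event that either $\|\xi_i\|>x_r$ for some $i\le k$, or $\|\xi_i\|=x_r$ for some $i\le k$ outside $I_k$. An error of norm $x_j$ contributes to the first alternative only when $i\le k\le k_j$. It contributes to the second only when $i\le k_j$ and $k<n_j$. Hence
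$$\sum_k\mathbb P(E_k)\le\sum_j(k_j^2+k_jn_j)p_j\le2.$$
Outside $E_k$ we have $k^\beta\sum_{i\le k}a_iP_{k,i}\xi_i=S_k'+S_k''$, where
$$S'_k=k^\beta\sum_{i\le k}a_iP_{k,i}\xi_i\mathbf 1\{\|\xi_i\|<x_r\},\qquad S''_k=k^\beta\sum_{i\in I_k}a_iP_{k,i}\xi_i\,\delta_i,$$
and $\delta_i=\mathbf 1\{\|\xi_i\|=x_r\}$. Each is a sum of independent symmetric variables.

**4) The smaller errors.** By (3), (18) and $\sum_iw_{k,i}\le C$,
$$\mathbb P(\|S'_k\|>\varepsilon)\le\begin{cases}2x_r^{-c\varepsilon^2r}&\text{if }k<n_r,\\ 2\exp(-c\varepsilon^2k^{\eta/2})&\text{if }k\ge n_r.\end{cases}$$
These bounds are summable over all epochs, because $n_r\le x_r^2$ and $x_r\ge2^r$.

**5) The errors of norm $x_r$.** Put $z=\max(1,k/n_r)$ and $d_i=k^\beta x_r\|a_iP_{k,i}\|$ for $i\in I_k$. By construction, $k^\beta x_ra_k\le z^{\beta-1}/(rJ_r^\kappa)$ and $x_r\le n_r^{1-\beta}$. So (17) and Lemma 1.1 give a constant $C_1$ such that
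$$d_i\le\frac{C_1z^{\beta-1}}{rJ_r^\kappa},\qquad p_r\sum_{i\in I_k}d_i\le\frac{C_12^{-r}z^\beta}{k_r}.\tag{19}$$

*Suppose $\kappa\in\{0,1\}$.* Apply (4) with $b=C_1z^{-\eta}/(rJ_r^\kappa)$ and $V=C_12^{-r}b/k_r$. For large $r$ we have $eV/(b\varepsilon)\le1/k_r$, and therefore
$$\mathbb P(\|S_k''\|>\varepsilon)\le2\exp\big(-c\varepsilon rz^\eta J_r^\kappa\ln k_r\big).$$
If $\kappa=0$, then $\beta>0$ and $k_r\ge x_r^{2\beta}$. If $\kappa=1$, then $k_r\ge\ln x_r$. In both cases $J_r^\kappa\ln k_r\ge c\ln x_r$. Thus, for large $r$,
$$\mathbb P(\|S_k''\|>\varepsilon)\le2x_r^{-4z^\eta}.\tag{20}$$

*Suppose $\kappa=\frac12$*, so that $\beta=0$ and $\eta=1$. Put $Z=\sum_{i\in I_k}\delta_id_i^2$. Conditionally on $(\delta_i)$, the sum $S_k''$ has the law of $\sum\delta_iW_iU^{(i)}$, where $W_i=x_ra_iP_{k,i}$ and the $U^{(i)}$ are independent copies of $U_r$. Its squared norm is at most $Z+R$, where
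$$R=\sum_{i\ne j}\delta_i\delta_j\langle W_iU^{(i)},W_jU^{(j)}\rangle.$$
By symmetry, terms belonging to different unordered pairs are orthogonal. Also $\mathbb E\langle v,U_r\rangle^2\le\|v\|^2/D_r$ for every $v$. Hence the conditional second moment of $R$ is at most $2Z^2/D_r$, and
$$\mathbb P(\|S_k''\|^2>2Z)\le2/D_r .$$

By (19), $d_i^2\le b:=C_1^2/(rzJ_r)$ and $\mathbb EZ\le C_1^22^{-r}/k_r$. Apply (4) to $Z-\mathbb EZ$ at the level $\varepsilon^2/4$, with $V=C_1^22^{-r}b/k_r$. For large $r$ this gives $\mathbb P(2Z>\varepsilon^2)\le2\exp(-c\varepsilon^2rzJ_r\ln k_r)$. Since $J_r\ln k_r\ge\ln x_r$, we obtain, for large $r$,
$$\mathbb P(\|S_k''\|>\varepsilon)\le2x_r^{-4z}+2/D_r.\tag{21}$$

Over epoch $r$, the terms $2/D_r$ in (21) add up to at most $2^{1-r}$. For the other terms in (20) and (21),
$$\sum_{k_r<k\le k_{r+1}}x_r^{-4z^\eta}\le x_r^{-3}\sum_{k\ge1}e^{-(k/n_r)^\eta}\le Cn_rx_r^{-3}\le C/x_r.$$
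Both bounds are summable in $r$. Together with parts 2)–4), this proves $(C_\beta)$. ∎

**Corollary 2.3.** *Let $A$ be regular, $0\le\beta<\frac12$ and $p>0$. There exist errors with $\mathbb E\|\xi\|^p=\infty$ and a step for which $(C_\beta)$ holds if and only if*
$$p>\frac{1+2\beta}{1-\beta}.$$
*In particular, infinite variance is compatible with $(C_\beta)$ exactly when $\beta<\frac14$.*

*Proof.* If $p\le(1+2\beta)q$, apply Theorem 2.1. Otherwise apply Theorem 2.2 with $\psi(x)=x^p$. ∎

The laws in Theorem 2.2 are lacunary. Some irregularity of the tail is unavoidable if the classical moment is to be infinite.

**Theorem 2.4.** *Let $A$ be regular, $0\le\beta<\frac12$ and $\mathbb E\xi=0$. Suppose that $F(x)=\mathbb P(\|\xi\|>x)$ satisfies*
$$xF(x)\le C\,zF(z)\qquad(1\le z\le x).\tag{22}$$
*Then $(C_\beta)$ holds for some step if and only if $\mathbb E\|\xi\|^{2/(1-\beta)}<\infty$. In that case it holds for $a_k=a/k$ with $a$ large enough.*

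*Proof.* 1) *Necessity.* We may suppose $\xi$ unbounded. Use the blocks from the proof of Theorem 2.1, and put $z_{k,i}=2/(k^\beta a_i)$. By (9),
$$\sum_n\sum_{k\in B_{n+1}}\sum_{i\in B_n}\tilde F(z_{k,i})<\infty.$$
Since $\tilde F(1)>0$, only finitely many of these pairs have $z_{k,i}<1$. For $k\in B_{n+1}$, the indices $i\in B_n$ with $a_i\ge\tau/(2k)$ have mass at least $\tau/2$, and they satisfy $z_{k,i}\le4k^{1-\beta}/\tau$. For these indices and large $k$, (7) and (22) give
$$\tilde F(z_{k,i})\ge c\,k\,a_i\,F(8k^{1-\beta}/\tau).$$
Hence $\sum_kkF(8k^{1-\beta}/\tau)<\infty$, which is equivalent to $\mathbb E\|\xi\|^{2q}<\infty$.

2) *Sufficiency.* This is the classical truncation argument. If $a\lambda\ge1$, Lemma 1.1 gives $\|P_{k,0}\|\le K/k$ and $\|a_iP_{k,i}\|\le K/k$ for some $K$. Multiply (2) by $k^\beta$ and replace $\xi_i$ by $\xi_i\mathbf 1\{\|\xi_i\|\le\delta k^{1-\beta}\}$. The sum changes with probability at most $kF(\delta k^{1-\beta})$, which is summable.

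The mean of the truncated sum has norm at most $K\delta^{-1}k^{2\beta-1}\mathbb E\|\xi\|^2$, which tends to $0$. After centring, apply (4) with $b=2K\delta$ and $V=K^2k^{2\beta-1}\mathbb E\|\xi\|^2$. The resulting bound is $O\big(k^{-(1-2\beta)\varepsilon/(2K\delta)}\big)$, which is summable for small $\delta$. ∎

Symmetric errors with $F(x)=x^{-\alpha}$ for $x\ge1$, where $(1+2\beta)q<\alpha\le2q$, therefore show that the condition of Theorem 2.1 is not sufficient.

## 3. Applications

**Weighted means.** Let $b_i>0$ and $s_k=b_1+\dots+b_k$, with $s_k\to\infty$ and $b_k/s_k\to0$. For $\mathbb H=\mathbb R$, $A=1$, $u_{ex}=0$ and the step $a_k=b_k/s_k$, the procedure produces the means of [5]:
$$X_{k+1}=\frac{b_1\xi_1+\dots+b_k\xi_k}{b_1+\dots+b_k}.$$
The step of Theorem 2.2 has this form, because $a_1=1$ and $a_k<1$ for $k\ge2$. Hence, if these means converge completely to $0$ for some such weights, then
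$$\mathbb E\Big[\frac{|\xi|\ln^3|\xi|}{\ln\ln|\xi|}\,\mathbf 1\{|\xi|\ge16\}\Big]<\infty,$$
and no stronger moment follows. This is the sharp form of Erdős's converse when the weights are free.

**Fredholm equations of the second kind.** Let $A=I-hK$ on $L^2[0,1]$, where $K$ is an integral operator with square integrable kernel and $|h|\,\|K\|<1$. Then $A$ is regular. Apply Theorem 2.2 with $\beta=0$ and $\psi(x)=x\ln^{5/2}(1+x)$. We obtain functional errors with $\mathbb E\psi(\|\xi\|)=\infty$, and a step for which (1) converges almost completely.

Now take any regular finite-dimensional system, such as a regular discretization of this equation, with errors whose norm has the same law as $\|\xi\|$. In finite dimension $\psi=O(\Phi_0)$ at infinity. By Theorem 2.1, no step gives a.co convergence for that system. The difference comes from Lemma 1.2(2): $\ell$ large errors can be forced to accumulate like $\ell$ in finite dimension, but only like $\sqrt\ell$ in general.

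## 4. Conclusion

For regular linear equations with i.i.d. errors and deterministic steps, $\Phi_\beta$ is the strongest moment that $(C_\beta)$ forces, for every $0\le\beta<\frac12$. A step fitted to a lacunary law can give almost complete convergence even when all moments of order greater than one are infinite. Under the tail condition (22), the classical moment remains necessary, and $a/k$ with $a$ large is already optimal in this respect. We have not characterized all the individual laws for which a suitable step exists.
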